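# The domain of parameters of Steffensen's method: exact for scalar equations and within a factor 11/6 for systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Steffensen's method for operators, possibly nondifferentiable, whose divided differences satisfy $\|[x,y;F]-[u,v;F]\|\le L+K(\|x-u\|+\|y-v\|)$. Let $\delta$ bound the initial residual and $\beta$ the inverse of the initial divided difference. We prove a semilocal convergence theorem in Banach spaces that contains the one of Ezquerro and Hernández-Verón. For $K>0$ and $\beta L<1/2$, the values of $\delta$ that it admits are within a factor $11/6$ of the best possible under these hypotheses. For fixed $\beta$, the factor gained over the earlier theorem tends to infinity as $\beta L\to1/2$. For real scalar equations with $K>0$, we determine the domain of parameters exactly.

*Keywords:* Steffensen's method; Nondifferentiable operator; Semilocal convergence; Domain of parameters

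## 1. Introduction

Many discretised problems lead to an equation $F(x)=0$ in which $F:D\subseteq X\to X$ has no derivative at some points. Here $X$ is $\mathbb R^m$ or, more generally, a real Banach space. A substitute for the derivative is a divided difference of first order, that is, a bounded linear operator $[x,y;F]$, given for $x\ne y$ in $D$, with $[x,y;F](x-y)=F(x)-F(y)$. Steffensen's method uses it as follows:

$$
\begin{cases}
y_n=x_n+F(x_n),\quad A_n=[x_n,y_n;F],\\
x_{n+1}=x_n-A_n^{-1}F(x_n),\quad n\ge0 .
\end{cases}
$$

Its semilocal convergence for differentiable $F$ is classical; see [7,10]. Ezquerro and Hernández-Verón [6] gave a theorem that also covers nondifferentiable systems, in terms of the four constants $\delta,\beta,L,K$ of conditions (C₁)–(C₃) below. Argyros, Hernández-Verón and Rubio [2] later worked in Banach spaces with more general conditions and finer bounds on the inverses. Related Steffensen-type methods are analysed in [1,3]. Other authors enlarge the set of starting points by changing the iteration, with a predictor [7,9] or by rescaling [4].

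As far as we know, the semilocal theorems for the unmodified method bound $\|x_n-x_0\|$ by adding the lengths of the steps. This is wasteful when $L>0$, because the iterates can oscillate for a long time in a small region. Our first aim is to remove this loss. We show that the residual along each step is too small for the step to cross a certain sphere centred at $x_0$. With $M=\beta(L+K\delta(1+\beta))$ and $c=K\beta^2\delta$, and provided that $D$ contains a suitable ball, the method then converges if

$$2M(1+3c)<(1-c)^2. \tag{1}$$

For fixed $\beta$ and $K>0$, as $\beta L\to1/2$, condition (1) admits residuals of order $1-2\beta L$. The theorem of [6] and the usual majorizing sequence admit at most order $(1-2\beta L)^2$.

Our second aim is to find how far any theorem based on these four constants can go. For $X=\mathbb R$ and $K>0$, they guarantee convergence if and only if

$$\beta\Big(L+K\delta+\sqrt{L^2+4K\delta}\Big)\le1, \tag{2}$$

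again for a large enough $D$. For systems, (2) is no longer sufficient. We do not determine the exact domain in that case. We prove that the bound on $\delta$ given by (1) cannot be improved by a factor greater than $\min\{11/6,\,1+5\beta/2\}$.

We write $B(x,\varrho)$ and $\overline{B(x,\varrho)}$ for the open and closed balls with centre $x$ and radius $\varrho$.

## 2. Starting conditions for the divided difference

We always suppose that $x_0,y_0\in D$ and $F(x_0)\neq0$. If some $x_n$ is a solution, we set $x_k=x_n$ for $k>n$. The conditions of [6] are:

- **(C₁)** $\|F(x_0)\|\le\delta$;
- **(C₂)** $A_0^{-1}$ exists and $\|A_0^{-1}\|\le\beta$;
- **(C₃)** $\|[x,y;F]-[u,v;F]\|\le L+K(\|x-u\|+\|y-v\|)$ for $x\ne y$ and $u\ne v$ in $D$, where $L,K\ge0$.

We exclude the affine case $L=K=0$, and put

$$\eta=\beta\delta,\qquad a=\beta L,\qquad b=K\beta\delta,\qquad c=K\beta^2\delta,\qquad M=a+b+c,$$

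$$\phi(t)=Kt^2-(\beta^{-1}-L-K\delta)t+\delta,\qquad p(t)=-\phi'(t)=\beta^{-1}-L-K(2t+\delta).$$

When $\phi$ has positive zeros, we denote them by $t^-\le t^+$, with $t^+=\infty$ if $K=0$. In this notation, the result to be improved reads as follows.

**Theorem 1** ([6, Theorem 2]). *Let $D\subseteq\mathbb R^m$ be open and convex, and assume (C₁)–(C₃). Suppose that the equation*

$$t=\frac{\eta\,\beta p(t)}{\beta p(t)-M}+M\delta$$

*has a smallest positive root $R_0$, that $M<\beta p(R_0)$, and that $B(x_0,R_0)\subset D$. Then Steffensen's method is well defined, stays in $\overline{B(x_0,R_0)}$ and converges to the only solution in that ball.*

Our basic argument works under a condition of the more general kind used in [2,8]:

- **(C₄)** there are functions $\omega,\omega_0:\mathbb R_+^2\to\mathbb R_+$, nondecreasing in each argument, such that, for $x\ne y$ and $u\ne v$ in $D$,

$$\|[x,y;F]-[u,v;F]\|\le\omega(\|x-u\|,\|y-v\|),$$

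$$\|[x,y;F]-A_0\|\le\omega_0(\|x-x_0\|,\|y-y_0\|).$$

With it we associate the function

$$g(t)=t\big(\beta^{-1}-\omega_0(t,\delta)\big)-\delta .$$

Under (C₃) we always take $\omega(s,t)=\omega_0(s,t)=L+K(s+t)$, so that $g=-\phi$.

## 3. Semilocal convergence of the method

Two lemmas bound the residual in opposite directions. The first extends [6, Lemma 1] from the end of a step to the whole step.

**Lemma 2.** *Assume (C₄). Let $x_n,y_n\in D$ be distinct, let $A_n$ be invertible, and put $d=-A_n^{-1}F(x_n)$. Suppose that $\|F(x_n)\|\le r$ and $\|d\|\le s$. If $0<\lambda\le1$ and $z=x_n+\lambda d\in D$, then*

$$\|F(z)\|\le(1-\lambda)r+\lambda\,\omega(s,r)s .$$

**Proof.** We have

$$F(z)=F(x_n)+\lambda[z,x_n;F]d=(1-\lambda)F(x_n)+\lambda\big([z,x_n;F]-A_n\big)d,$$

and $\|[z,x_n;F]-A_n\|\le\omega(s,r)$. □

**Lemma 3.** *Under (C₁), (C₂) and (C₄), $\|F(x)\|\ge g(\|x-x_0\|)$ for all $x\in D$.*

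**Proof.** Let $t=\|x-x_0\|$, which we may take positive. In the identity

$$F(x)=A_0(x-x_0)+\big([x,x_0;F]-A_0\big)(x-x_0)+F(x_0),$$

the first term has norm at least $t/\beta$. The other two have norms at most $t\,\omega_0(t,\delta)$ and $\delta$. □

Estimates like Lemma 3 give the uniqueness balls of Kantorovich's theory [11,12]. Residual bounds along a step, together with level sets, are standard for damped Newton methods [5]. We combine the two ideas to truncate a majorizing sequence.

Fix $R\in(0,\infty]$, set $t_0=0$, $r_0=\delta$, $s_0=\eta$, and define

$$
\begin{gathered}
t_{n+1}=\min\{t_n+s_n,R\},\qquad r_{n+1}=\omega(s_n,r_n)s_n,\\
s_{n+1}=\frac{r_{n+1}}{\beta^{-1}-\omega_0(t_{n+1},\,t_{n+1}+r_{n+1}+\delta)} .
\end{gathered}\tag{3}
$$

Let $\bar R=\sup_{n\ge1}(t_n+r_n)$. The choice $R=\infty$ gives the usual majorizing sequence.

**Theorem 4.** *Assume (C₁), (C₂) and (C₄). Suppose that, for some $R\in(0,\infty]$,*

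*(i) the denominators in (3) are positive and $\sum s_n<\infty$;*

*(ii) $r_n\le g(R)$ and $r_{n+1}<g(R)$ whenever $t_n+s_n\ge R$;*

*(iii) $\overline{B(x_0,\bar R)}\subset D$.*

*Then Steffensen's method is well defined and converges to a solution $x^*$ of $F(x)=0$. Moreover, $\|x^*-x_n\|\le\sum_{k\ge n}s_k$ and*

$$\|x_n-x_0\|\le t_n,\qquad \|x_n-x_0\|<R,\qquad\|F(x_n)\|\le r_n. \tag{4}$$

**Proof.** The inequalities (4) hold for $n=0$. Assume them for some $n$. If $F(x_n)=0$, they persist because $\{t_n\}$ is nondecreasing, so let $F(x_n)\ne0$. For $n\ge1$, condition (iii) gives $y_n\in D$, and

$$\|A_n-A_0\|\le\omega_0(t_n,t_n+r_n+\delta)<\beta^{-1}.$$

By the Banach lemma, $A_n$ is invertible and $\|x_{n+1}-x_n\|\le s_n$. For $n=0$ this bound follows from (C₁) and (C₂).

If $t_n+s_n<R$, then $\|x_{n+1}-x_0\|\le t_{n+1}<R$. Otherwise $t_{n+1}=R\le\bar R$. Suppose, in this case, that $\|x_{n+1}-x_0\|\ge R$. Then some point $z=x_n+\lambda(x_{n+1}-x_n)$ with $0<\lambda\le1$ satisfies $\|z-x_0\|=R$, and so $z\in D$. Lemmas 2 and 3 and condition (ii) give

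$$g(R)\le\|F(z)\|\le(1-\lambda)r_n+\lambda r_{n+1}<g(R),$$

which is impossible. Thus the first two inequalities in (4) hold for $n+1$, and $x_{n+1}\in D$. The third is Lemma 2 with $\lambda=1$.

By (i), $\{x_n\}$ converges to some $x^*\in\overline{B(x_0,\bar R)}$, with the stated error bound. The divided differences are bounded on this ball, so $F$ is continuous there. Since $r_n\le s_n/\beta\to0$, we get $F(x^*)=0$. □

A first consequence is a test that needs one value of $\omega$ and no auxiliary equation.

**Corollary 5.** *Assume (C₁), (C₂) and (C₄). If $\beta\,\omega(3\eta,3\eta+3\delta/2)<1/2$ and $\overline{B(x_0,3\eta+\delta/2)}\subset D$, then Steffensen's method is well defined, stays in $B(x_0,3\eta)$ and converges to a solution.*

**Proof.** Take $\omega_0=\omega$ and $R=3\eta$, and let $\theta=2\beta\,\omega(3\eta,3\eta+3\delta/2)<1$. If $s_n\le\theta^n\eta$ and $r_n\le\delta$, then $r_{n+1}\le\theta^{n+1}\delta/2$. The denominator in (3) then exceeds $1/(2\beta)$, so $s_{n+1}\le\theta^{n+1}\eta$. By induction, (i) and (iii) hold. Condition (ii) holds because $t_0+s_0<R$ and $g(3\eta)>\delta/2$. □

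We now return to (C₃). Condition (1) is equivalent to $1-2M>2c+c(6M-c)$. Since $M\ge c$, it implies

$$1-2M>2c. \tag{5}$$

Also, $(1-c)^2-2M(1+3c)=(1-M-c)^2-8cM-M^2$. Hence (1) is equivalent to

$$M+c+\sqrt{M^2+8cM}<1, \tag{6}$$

and under (1) the number $W=\sqrt{(1-M-c)^2-8cM}$ satisfies $1-M-c\ge W>M$. We put

$$R=\eta\Big(1+\frac{4M}{1-M-c+W}\Big),\qquad \mu=W-bM,\qquad q=\frac{a+bM+cM/\mu}{\mu}. \tag{7}$$

Note that $\eta<R<3\eta$ and $\mu>M(1-b)>0$.

**Theorem 6.** *Assume (C₁)–(C₃) and (1), and take $R$ as in (7). Then $q<1$, the function $\phi$ has positive zeros with $t^-<R<t^+$, and the sequences (3) are well defined, with $\bar R\le R+M\delta$.*

*If moreover $\overline{B(x_0,\bar R)}\subset D$, then Steffensen's method is well defined, stays in $B(x_0,R)$ and converges to a solution $x^*\in\overline{B(x_0,t^-)}$. This is the only solution in $D\cap B(x_0,t^+)$, and*

$$\|x^*-x_n\|\le\frac{\beta}{W}\|F(x_n)\|\le\frac{M\eta}{W}\,q^{\,n-1},\qquad n\ge1 .$$

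**Proof.** By (5), $b<1/2$ and $c\le(1-b)(1-2M)$. Therefore

$$M(1-b)-\Big(a+bM+\frac c{1-b}\Big)=b\Big(1-2M-\frac c{1-b}\Big)\ge0 .$$

The expression for $q$ is strictly decreasing in $\mu$, and $\mu>M(1-b)$. So $q<1$.

Next, for every $\tau$,

$$\phi(\eta(1+\tau))=\delta\big(M-(1-M-c)\tau+c\tau^2\big),\qquad \beta p(\eta(1+\tau))=1-M-c-2c\tau .$$

For $\tau=4M/(1-M-c+W)$ we have $2c\tau=1-M-c-W$, and these identities give

$$g(R)=-\phi(R)=M\delta,\qquad\beta p(R)=W .$$

In particular, $t^-<R<t^+$.

We now check the hypotheses of Theorem 4. We have $r_1=M\delta$. Let $n\ge1$ and $r_n\le M\delta$. Since $t_n\le R$, the denominator of $s_n$ is $p(t_n)-Kr_n\ge\mu/\beta$. Thus

$$s_n\le\frac{\beta r_n}{\mu},\qquad r_{n+1}=(L+Ks_n+Kr_n)s_n\le qr_n .$$

Hence $r_n\le M\delta q^{n-1}$ for $n\ge1$. This proves (i) and $\bar R\le R+M\delta$. It also proves (ii), because $t_0+s_0<R$ and $g(R)=M\delta$. So the method converges to a solution $x^*\in\overline{B(x_0,R)}$.

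For distinct $x,y\in D\cap\overline{B(x_0,R)}$, condition (C₃) gives $\|[x,y;F]-A_0\|\le\beta^{-1}-p(R)$. Consequently,

$$\|F(x)-F(y)\|\ge\frac W\beta\|x-y\|. \tag{8}$$

Taking $y=x^*$ gives the error bound. By Lemma 3, every solution $z$ satisfies $\phi(\|z-x_0\|)\ge0$. So every solution in $B(x_0,t^+)$, including $x^*$, lies in $\overline{B(x_0,t^-)}$, and uniqueness follows from (8). □

On the real line, the order of the iterates gives more.

**Theorem 7.** *Let $X=\mathbb R$ and $K>0$. Assume (C₁)–(C₃) and (2). Then $\phi$ has positive zeros. If $\overline{B(x_0,t^-+\delta)}\subset D$, then Steffensen's method is well defined and converges to a solution in $\overline{B(x_0,t^-)}$.*

**Proof.** Condition (2) says that $\beta^{-1}-L-K\delta\ge\sqrt{L^2+4K\delta}$. So $\phi$ has positive zeros and

$$p(t^-)=\sqrt{(\beta^{-1}-L-K\delta)^2-4K\delta}\ \ge L. \tag{9}$$

Decreasing $\delta$ or $\beta$ preserves (2) and does not increase $t^-$. We may thus assume that $\delta=|F(x_0)|$ and $\beta^{-1}=|A_0|$.

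Let $\sigma=\operatorname{sign}F(x_0)$, $\kappa=-\operatorname{sign}A_0$ and $f(t)=\sigma F(x_0+\sigma\kappa t)$. Put

$$S(t,u)=-\frac{f(t)-f(u)}{t-u},\qquad A(t)=S\big(t,t+\kappa f(t)\big),\qquad T(t)=t+\frac{f(t)}{A(t)} .$$

Then $S$ is symmetric and satisfies the inequality in (C₃), $f(0)=\delta$ and $A(0)=\beta^{-1}$. The iterates are $x_n=x_0+\sigma\kappa\xi_n$, where $\xi_0=0$ and $\xi_{n+1}=T(\xi_n)$. If $t\in[0,t^-]$ and $0<|f(t)|\le\delta$, then $A(t)$ is defined and

$$A(t)\le\Lambda:=\beta^{-1}+L+2K(t^-+\delta).$$

For $0\le t<u\le t^-$, comparison with $A(0)$ gives $S(t,u)\ge p((t+u)/2)>0$. So the continuous function $f$ is strictly decreasing on $[0,t^-]$, and $f(t)\le\delta-tp(t/2)=\phi(t)$ there. It has exactly one zero $z$ in $(0,t^-]$.

*Steps from the left of $z$.* Let $0\le t<z$ and $r=f(t)\in(0,\delta]$. Comparison with $A(0)$ gives

$$A(t)\ge\beta^{-1}-L-K(2t+\delta-r)=p(t)+Kr>0 .$$

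By the convexity of $\phi$,

$$t+f(t)/\Lambda\le T(t)\le t+\phi(t)/p(t)\le t^-. \tag{10}$$

*Steps from the right of $z$.* With the same $t$, suppose that $z<u\le T(t)$. Put $s=u-t$, $r'=-f(u)>0$ and $S=S(t,u)$, so that $Ss=r+r'$. By (9) and (10), $p(t)=p(u)+2Ks\ge L+2Ks$. Hence

$$r\ge A(t)s\ge(L+2Ks+Kr)s. \tag{11}$$

By (C₃) and (11),

$$r'=Ss-r\le(S-A(t))s\le(L+Ks+Kr)s<r. \tag{12}$$

So $A(u)$ is defined, and (C₃) gives $A(u)\ge S-L-Ks-Kr'$. Using (11) and (12), we obtain

$$A(u)s-r'\ge r-(L+Ks+Kr')s\ge Ks^2 .$$

Therefore $A(u)>0$ and

$$t+K(z-t)^2/\Lambda\le T(u)<u. \tag{13}$$

*Convergence.* Suppose that no $\xi_n$ equals $z$, and call $\xi_n$ a left iterate if it lies in $[0,z)$. By (10), (13) and induction, all iterates are defined. Each one is either a left iterate or lies in $(z,T(t)]$, where $t$ is the latest left iterate.

If there are finitely many left iterates, then $\{\xi_n\}$ eventually decreases, and $|f(\xi_n)|\le\Lambda|\xi_{n+1}-\xi_n|\to0$. If there are infinitely many, each left iterate $t$ is exceeded by the next one by at least $\min\{f(t),K(z-t)^2\}/\Lambda$. The left iterates then increase to $z$, and (12) again gives $f(\xi_n)\to0$. In both cases $\xi_n\to z$. □

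## 4. Domain of parameters

Following [6], the domain of parameters of a theorem is the set of values $(\delta,\beta,L,K)$ for which it guarantees convergence. We first check that Theorem 6 contains Theorem 1, including its requirement on $D$ and its uniqueness ball.

**Proposition 8.** *The hypotheses of Theorem 1 imply*

$$M+c+\big(M+\sqrt{8cM}\big)+2bM\le1. \tag{14}$$

*They imply condition (i) of Theorem 4 for every $R\in(0,\infty]$. They also imply all the hypotheses of Theorem 6, with $\bar R<R_0<t^+$.*

**Proof.** Put $P=M/(\beta p(R_0))\in(0,1)$, so that $R_0=\eta/(1-P)+M\delta$. Substitution in $\beta p(R_0)=M/P$ and the Cauchy–Schwarz inequality give

$$1-a-b-2bM=\frac MP+\frac{2c}{1-P}\ge\big(\sqrt M+\sqrt{2c}\big)^2,$$

which is (14). If $K>0$, then $\sqrt{M^2+8cM}<M+\sqrt{8cM}$, and (6) follows. If $K=0$, then $P<1$ says that $2M<1$, which is (1).

Now take any $R$ in (3). Suppose that $s_n\le P^n\eta$, $t_n\le\eta(1-P^n)/(1-P)$ and $r_n\le\delta$, as is true for $n=0$. Then

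$$t_{n+1}\le\eta\,\frac{1-P^{n+1}}{1-P},\qquad r_{n+1}\le\frac{Ms_n}\beta\le MP^n\delta\le\delta .$$

The denominator of $s_{n+1}$ is at least $p(R_0)$, so $s_{n+1}\le Ps_n$. This proves (i), and

$$\bar R\le\max\Big\{\eta+M\delta,\ \frac{\eta}{1-P}+MP\delta\Big\}<R_0 .$$

Finally, $p(R_0)>0$ gives $R_0<t^+$. □

Next we construct equations for which the method fails. We use the following observation. Let $w:\mathbb R\to\mathbb R$ be the sum of a $2K$-Lipschitz function and a step function with values in an interval of length $L$. The mean

$$\langle w\rangle(u,v)=\int_0^1w\big(u+\lambda(v-u)\big)\,d\lambda$$

is the divided difference of any primitive of $w$, and it is also defined for $u=v$. It satisfies

$$|\langle w\rangle(u,v)-\langle w\rangle(u',v')|\le L+K(|u-u'|+|v-v'|). \tag{15}$$

**Theorem 9.** *Let $\delta,\beta>0$ and $L,K\ge0$. In each of the following cases there are a map $F:X\to X$, a divided difference and a point $x_0$ that satisfy (C₁)–(C₃), and for which Steffensen's method does not converge to a solution:*

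*(a) $K>0$, condition (2) fails, and $X$ is any nonzero real Banach space;*

*(b) $M\ge1/2$, and $X=\mathbb R^2$ with the norm $|u|+|v|$.*

**Proof.** An example for smaller values of $\delta$ and $L$ is also an example for the given values.

(a) First let $X=\mathbb R$. If $2\beta L\ge1$, we replace $L$ by a number slightly smaller than $1/(2\beta)$, for which (2) still fails. So we may assume that $2\beta L<1$. Equality then holds in (2) at some $\delta_0\in(0,\delta)$. The discriminant

$$\Delta=(\beta^{-1}-L-K\delta)^2-4K\delta$$

equals $L^2$ at $\delta_0$ and is strictly decreasing near $\delta_0$. We replace $\delta$ by a number slightly greater than $\delta_0$. Then $p(0)>0$, and either $L=0$ and $\Delta<0$, or $L>0$ and $0<\Delta<L^2$.

Let $h$ be a step function with $0\le h\le L$ and $h=L$ on $(-\infty,0)$. Define

$$f(t)=\delta-\int_0^t\big(p(v)+h(v)\big)\,dv,\qquad F(x)=f(-x),\qquad x_0=0 .$$

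Then $F(x_0)=\delta$, $A_0=p(-\delta/2)+L=\beta^{-1}$, and (C₃) holds by (15). For $\xi_n=-x_n$, the method reads

$$\xi_{n+1}=\xi_n+\frac{f(\xi_n)}{A(\xi_n)},\qquad A(t)=\langle p+h\rangle\big(t,t-f(t)\big).$$

If $L=0$, then $f=\phi$ has no zero, and we are done.

Let $L>0$, and take first $h=0$ on $[0,\infty)$, so that $f=\phi$ there. For $0\le t<t^-$ we have $A(t)\ge p(t)+K\phi(t)>p(t)>0$. As in (10), $\{\xi_n\}$ increases strictly and stays below $t^-$. Since $A(\xi_n)$ is bounded, $\phi(\xi_n)\to0$. Hence

$$\xi_n\to t^-,\qquad A(\xi_n)\to p(t^-)=\sqrt\Delta\in(0,L).$$

For an index $N$, write $t=\xi_N$, $u=\xi_{N+1}$, $r=f(t)$ and $\alpha=A(t)=r/(u-t)$. Put

$$h_1=2\alpha-p\Big(\frac{t+u}2\Big),\qquad h_2=\alpha-p\Big(u+\frac r2\Big).$$

Both numbers are positive, because $\alpha>p(t)>0$ and $p$ decreases. As $N\to\infty$, they tend to $\sqrt\Delta$ and $0$, respectively. Fix $N$ so large that both are smaller than $L$. Redefine $h$ to be $h_1$ on $(t,u]$ and $h_2$ on $(u,\infty)$.

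This leaves $f$ unchanged on $(-\infty,t]$, and so leaves $\xi_0,\dots,\xi_{N+1}$ unchanged. For the new function,

$$f(u)=r-2\alpha(u-t)=-r,\qquad A(u)=p(u+r/2)+h_2=\alpha .$$

Thus $\xi_{N+2}=t$, and the iterates alternate between two distinct points.

For a general $X$, choose $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$, and let $\Pi x=\ell(x)e$. Use the map

$$x\mapsto f(-\ell(x))e+\beta^{-1}(I-\Pi)x,$$

with the divided difference $\langle p+h\rangle(-\ell(x),-\ell(y))\,\Pi+\beta^{-1}(I-\Pi)$. At $x_0=0$ we have $A_0=\beta^{-1}I$, and (C₃) holds because $\|\Pi\|=1$. The iterates reproduce the scalar ones on the line $\mathbb Re$.

(b) Multiplying $L$ and $\delta$ by a common factor in $(0,1]$, we may assume that $M=1/2$, that is, $\beta^{-1}=2(L+K\delta+K\eta)$. Put

$$\gamma=\beta^{-1}-K\delta-2K\eta=2L+K\delta>0,\qquad s=\delta/\gamma,\qquad J=[-s,0],$$

$$w_1(u)=2Ku-K\delta-L\,\mathbf 1_{\{u<0\}},\qquad w_2(v)=\beta^{-1}-K\delta-2K\operatorname{dist}(v,J)-L\,\mathbf 1_{\{v\notin J\}} .$$

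Define

$$F(u,v)=\Big(\delta+\frac u\beta,\ \ \int_0^uw_1+2Kuv+\int_0^vw_2\Big).$$

A divided difference of $F$ at the points $(u,v)$ and $(u',v')$ is

$$\begin{pmatrix}\beta^{-1}&0\\ \langle w_1\rangle(u,u')+K(v+v')&\ \ \langle w_2\rangle(v,v')+K(u+u')\end{pmatrix}.$$

The operator norm is the largest absolute column sum, so (15) gives (C₃).

For $x_0=(0,0)$ we have $F(x_0)=(\delta,0)$ and $A_0=\beta^{-1}I$. Thus (C₁) and (C₂) hold, and $x_1=(-\eta,0)$. Since $\int_0^{-\eta}w_1=\eta(K\eta+K\delta+L)=\delta/2$,

$$F(-\eta,v)=(0,\ \delta/2+\gamma v),\qquad v\in J .$$

The residuals at $(-\eta,0)$ and $(-\eta,-s)$ are therefore $(0,\delta/2)$ and $(0,-\delta/2)$. At both points, the node $x+F(x)$ is obtained by moving $v$ away from $J$ by $\delta/2$. So at both points Steffensen's matrix is lower triangular, with second diagonal entry

$$\gamma-L-K\delta/2=\gamma/2 .$$

The two steps are $(0,-s)$ and $(0,s)$. Hence $x_2=(-\eta,-s)$ and $x_3=x_1$. □

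We can now measure the domains. We say that $(\delta,\beta,L,K)$ *guarantees convergence* in $X$ if Steffensen's method converges to a solution whenever (C₁)–(C₃) hold with $D=X$. For fixed $\beta,L,K$, we consider the suprema of the values of $\delta$ that:

- guarantee convergence in every real Banach space, denoted by $\delta^*$;
- satisfy (1), denoted by $\delta_1$;
- satisfy condition (i) of Theorem 4 with $R=\infty$, denoted by $\delta_\infty$;
- are admitted by Theorem 1, denoted by $\delta_E$.

**Corollary 10.** *Let $K>0$.*

*(a) The parameters guarantee convergence in $\mathbb R$ if and only if (2) holds.*

*(b) If $a=\beta L\ge1/2$, no $\delta>0$ guarantees convergence, even in $\mathbb R$. If $a<1/2$, then*

$$\frac{1-2a}{K\beta(2+7\beta)}\le\delta_1\le\delta^*\le\frac{1-2a}{K\beta\max\{1+4\beta,\ 2+2\beta\}} .$$

*In particular, $\delta^*/\delta_1\le\min\{11/6,\ 1+5\beta/2\}$.*

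*(c) If $0<a<1/2$, then*

$$\delta_E\le\delta_\infty\le\frac{(1-2a)^2}{K\beta^2},\qquad\text{and so}\qquad \delta_1\ge\frac{\beta}{(2+7\beta)(1-2a)}\,\delta_\infty .$$

**Proof.** Part (a) combines Theorems 7 and 9(a). It also gives the first assertion of (b).

Let $a<1/2$. If $2a+2b+7c<1$, then $M<1/2$ and

$$(1-c)^2-2M(1+3c)\ge1-2M-5c>0 .$$

This is the lower bound for $\delta_1$, and Theorem 6 gives $\delta_1\le\delta^*$.

Conversely, suppose that convergence is guaranteed in every space. By Theorem 9(b), $2b+2c<1-2a$. By Theorem 9(a), $1-a-b\ge\sqrt{a^2+4c}$. Thus $0<1-b\le1$ and $(1-b)(1-2a-b)\ge4c$, so that $b+4c\le1-2a$. These two inequalities give the upper bound for $\delta^*$.

The quotient $(2+7\beta)/(2+2\beta)$ increases with $\beta$ and is at most $1+5\beta/2$. The quotient $(2+7\beta)/(1+4\beta)$ decreases. Both equal $11/6$ at $\beta=1/2$. This proves (b).

For (c), Proposition 8 gives $\delta_E\le\delta_\infty$. Suppose that (i) holds with $R=\infty$. Then

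$$s_{n+1}\ge\frac{L}{p(t_{n+1})}\,s_n\ge\frac a{1-a}\,s_n>0,$$

so $t_\infty:=\sum s_n\ge\eta(1-a)/(1-2a)$. If $p(t_\infty)<L$, then $\{s_n\}$ would eventually increase. Hence $p(t_\infty)\ge L$, which implies $2K\beta t_\infty\le1-2a$. Therefore $c\le2(1-a)c\le(1-2a)^2$. The last assertion now follows from (b). □

All the examples of Theorem 9 can be taken in dimension at most two. So the bounds in (b) remain true if only the spaces $\mathbb R^m$, with arbitrary norms, are allowed.

The scalar and vector domains do differ. For $a=0$ and $b=0.6$, condition (2) holds when $\beta$ is small, while $M>1/2$.

For $K=0$, Theorems 6 and 9(b) show that convergence is guaranteed in every space exactly when $\beta L<1/2$.

## 5. A differentiable case

We illustrate the results with Hammerstein systems of the type considered in [6]. Let $Q$ be the matrix obtained there from the Green kernel on $[0,1]$ and the Gauss–Legendre formula with eight nodes. In the max-norm, $\|Q\|=0.1235\ldots$ For $\gamma_1,\gamma_2\ge0$, consider

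$$F(x)\equiv x-\mathbf 1-Q\big(\gamma_1x^++\gamma_2(x^2+x)\big)=0,\qquad x\in\mathbb R^8, \tag{16}$$

where $\mathbf 1=(1,\dots,1)^T$, and $x^+=\max\{x,0\}$ and $x^2$ are taken componentwise. We use

$$[u,v;F]=I-Q\operatorname{diag}\big\{\gamma_1h_j+\gamma_2(u_j+v_j+1)\big\},\qquad h_j=\frac{u_j^+-v_j^+}{u_j-v_j}\in[0,1],$$

with $h_j=0$ if $u_j=v_j$. At $x_0=0$ we have $y_0=-\mathbf 1$ and $A_0=I$. So (C₁)–(C₃) hold with

$$\delta=\beta=1,\qquad L=\gamma_1\|Q\|,\qquad K=\gamma_2\|Q\| .$$

For $\gamma_1=0$ and $\gamma_2=1$, system (16) is differentiable. Inequality (14) becomes $9K+4K^2\le1$. It is false for $K=\|Q\|$, so Theorem 1 does not apply with these constants.

Theorem 6 applies even with the larger value $K=1/8$, for which (1) reads $11/16<49/64$. We find

$$W=\frac38,\qquad R=2,\qquad q=\frac{43}{121},\qquad t^{\pm}=\frac{7\pm\sqrt{17}}2 .$$

The method therefore converges to a solution with $\|x^*\|<1.44$, and no other solution has norm less than $5.56$. Since $L=0$ and the inverses $A_n^{-1}$ are uniformly bounded, Lemma 2 shows that the residuals tend to zero quadratically.

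## 6. A non-differentiable case

For $\gamma_1>0$, system (16) is not differentiable. Table 1 compares the limiting values of $K$ for several values of $L$. By Theorem 9(a), no result based only on (C₁)–(C₃) can go beyond the last column.

**Table 1.** Limiting values of $K$ for $\delta=\beta=1$, to three significant digits.

| $L$ | Bound (14) for Theorem 1 | Condition (1) | Condition (2) |
|---|---|---|---|
| 0 | 0.106 | 0.134 | 0.172 |
| 0.25 | 0.0353 | 0.0612 | 0.0925 |
| 0.40 | 0.00741 | 0.0231 | 0.0388 |
| 0.45 | 0.00211 | 0.0113 | 0.0197 |
| 0.49 | 0.0000962 | 0.00223 | 0.00399 |

For instance, choose $\gamma_1$ and $\gamma_2$ so that $L=0.49$ and $K=0.002$. Corollary 10(c) gives $\delta_E\le\delta_\infty\le0.2$, while $\delta=1$. So neither Theorem 1 nor the untruncated majorizing sequence proves convergence.

On the other hand, $M=0.494$, $c=0.002$ and

$$2M(1+3c)=0.993928<0.996004=(1-c)^2 .$$

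By Theorem 6, the iterates that start at $x_0=0$ stay in $B(0,2.98)$ and converge to a solution of (16) with $\|x^*\|<1.99$. This solution is unique in $B(0,252)$.
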